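# Why not both signs? A sharp threshold for exact continuous and discrete optimization with submodularity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The sum of a convex submodular loss and a monotone submodular support penalty can be minimized in polynomial time over the nonnegative orthant. We ask when this remains possible if the variables may take either sign, which destroys the submodularity of the objective. For pairwise penalties we find the exact threshold, an explicit inequality between the curvature of the loss and the coefficients of the penalty. The problem is solvable in polynomial time if every pair of coordinates satisfies it, and admitting any single violating choice of pair parameters makes it NP-hard. For arbitrary monotone submodular penalties we give an exact algorithm under a slightly stronger inequality, whose constant is also optimal.**

## I. Introduction

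Many estimation problems ask which entries of a vector should be nonzero and what values those entries should take. A standard formulation is

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\quad F(\mathbf x):=f(\mathbf x)+g(\operatorname{supp}(\mathbf x)),\tag{P}$$

where $f$ measures fit and the set function $g$ favors structured supports.

Bunton and Tabuada [1] showed that when $f$ is convex and submodular and $g$ is monotone and submodular, the restriction of (P) to $\mathbb R^n_{\ge0}$ is solvable in polynomial time. Their argument needs the support map to respect joins and meets, which holds on the orthant but not on $\mathbb R^n$, as they note in [2]. Their denoising example, however, is posed on all of $\mathbb R^n$, and in such applications the signs are among the unknowns.

Signs are known to be harmless when $g$ is modular. Atamtürk and Gómez [3] treated submodular convex quadratics with data of one sign, and Han, Gómez and Pang [4] obtained polynomial solvability for convex submodular losses with signed variables. A modular penalty is separable, so the whole objective remains submodular, as in the framework of Bach [5]. Other work gives approximation guarantees [6] or restricts the interaction graph [7]. None of these results solves (P) exactly on general graphs for a nonmodular penalty. This includes pairwise, or Ising, penalties, a common model of clustered supports [8].

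For nonmodular $g$, the two terms of (P) conflict. The penalty rewards activating two neighbors together even when their signs differ, while the loss discourages different signs. We ask how strongly the loss must couple two coordinates to make up for this reward.

Let $\rho_{ij}$ be the normalized coupling of $f$. For a quadratic with Hessian $\mathbf Q$, this is the partial correlation $-Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$. Let $c_i$ be the least marginal cost of $i$ under $g$, and let $\kappa_{ij}$ be the largest discount that $g$ gives for selecting $i$ and $j$ together. For pairwise penalties, the answer is the inequality

$$(1-\rho_{ij}^2)\,\kappa_{ij}\ \le\ 2\rho_{ij}\sqrt{c_ic_j}+\rho_{ij}^2(c_i+c_j).\tag{T}$$

If (T) holds for all pairs, we solve (P) exactly in polynomial time, whatever the interaction graph and the linear term of $f$. Conversely, fix any parameters that violate (T). Then (P) is NP-hard even if the pairs with these parameters form a matching and all other pairs have $\kappa_{ij}=0$. For arbitrary monotone submodular $g$, we solve (P) exactly under

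$$(1-\rho_{ij}^2)\,\kappa_{ij}\ \le\ 2\rho_{ij}\sqrt{c_ic_j},\tag{T$'$}$$

and the constant $2$ cannot be increased unless P $=$ NP.

We build on several earlier ideas. Minimizing out the continuous variables follows [1], and separating positive from negative activations follows [4]. Lower bounds on the nonzero entries of $\ell_0$-regularized minimizers are classical [9], and were recently used to strengthen mixed-integer formulations [10]. Truncating nonsubmodular terms is familiar from graph-cut methods [11]. The correction in Section IV has the shape of the continuous exact $\ell_0$ penalty of Soubies, Blanc-Féraud and Aubert [12]. Our main step is to attach such a correction to each edge leaving the support, which makes the objective submodular without changing its minimum.

Section II states the problem. Section III introduces a lattice of signed states and treats general penalties, and Section IV reaches the threshold (T) for pairwise penalties. Section V proves the matching hardness result and applies both results to denoising. Section VI concludes.

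## II. Problem setup and basic definitions

Write $V=\{1,\dots,n\}$ and $z_+=\max(z,0)$. A function $\Phi$ on a lattice is *submodular* if $\Phi(\mathbf s)+\Phi(\mathbf s')\ge\Phi(\mathbf s\vee\mathbf s')+\Phi(\mathbf s\wedge\mathbf s')$. All our lattices are products of finitely many chains. There, submodularity is equivalent to the nonpositivity of every *mixed difference*

$$\Phi(s_i',s_j')+\Phi(s_i,s_j)-\Phi(s_i',s_j)-\Phi(s_i,s_j'),\qquad s_i\le s_i',\ s_j\le s_j',$$

where $i\neq j$ and the other coordinates are fixed [13, Section 2.6]. On finite chains it suffices to check consecutive elements. A submodular function on a product of $n$ chains of at most three elements can be minimized with a number of evaluations and arithmetic operations polynomial in $n$ [14].

**Assumptions:**

1) $f:\mathbb R^n\to\mathbb R$ is strongly convex and twice continuously differentiable. Constants $L_i>0$ and $M_{ij}=M_{ji}\ge0$ are given such that, everywhere, $\partial_{ii}f\le L_i$ and $\partial_{ij}f\le-M_{ij}$ for $i\ne j$.

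2) $g:2^V\to\mathbb R$ is monotone and submodular, with $g(\varnothing)=0$.

*Problem 1:* Under these assumptions, find a global minimizer of (P).

Set $\rho_{ij}=M_{ij}/\sqrt{L_iL_j}$. Strong convexity gives $\rho_{ij}<1$. Rescaling coordinates preserves supports, so in Sections III and IV we assume

$$\partial_{ii}f\le1,\qquad \partial_{ij}f\le-\rho_{ij}.\tag{1}$$

For $i\in S$, let $m_i(S)=g(S)-g(S\setminus\{i\})$. Define $c_i=m_i(V)$, so that $m_i(S)\ge c_i\ge0$, and

$$\kappa_{ij}=\max_{S\subseteq V\setminus\{i,j\}}\big[g(S\cup\{i\})+g(S\cup\{j\})-g(S)-g(S\cup\{i,j\})\big].$$

We call $g$ *pairwise* if it is a polynomial of degree at most two in the indicator vector of its argument. Such a function can be written as

$$g(S)=\sum_{i\in S}c_i+\sum_{i<j}\kappa_{ij}\,\mathbf 1\big[S\cap\{i,j\}\ne\varnothing\big].\tag{2}$$

As an example, take $n=2$ and $f(\mathbf x)=\frac12\|\mathbf x\|^2-\rho x_1x_2$. For $\delta>0$,

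$$F(\delta,0)+F(0,-\delta)-F(0,0)-F(\delta,-\delta)=\kappa_{12}-\rho\delta^2 .$$

Thus $F$ is not submodular for any $\kappa_{12}>0$, even when (T) holds.

We will need a second form of (T). Dropping the indices $ij$, put

$$p=\sqrt{(c_i+\kappa)(c_j+\kappa)},\qquad q=\sqrt{c_ic_j},$$

so that $p^2-q^2=\kappa(c_i+c_j+\kappa)$. The left side of (T) minus its right side, multiplied by $\kappa$, equals $(\kappa-\rho(p+q))(\kappa+\rho(p-q))$. For $\kappa>0$, condition (T) is therefore equivalent to

$$\kappa\le\rho\,(p+q),\tag{3}$$

and equality holds in one exactly when it holds in the other.

## III. Optimization on a lattice of signs

In the example above, submodularity fails only at small magnitudes. We first show that minimizers avoid small magnitudes, and then use this fact to modify the objective.

### A. The entries of a minimizer

*Lemma 3.1:* Let $\mathbf x$ minimize (P), let $S=\operatorname{supp}(\mathbf x)$, and let $i\in S$. Then $x_i^2\ge2m_i(S)$. Moreover, $(1-\rho_{ij}^2)x_i^2\ge2c_i$ for every $j\in S\setminus\{i\}$.

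*Proof:* Optimality gives $\partial_kf(\mathbf x)=0$ for $k\in S$. Put $\mathbf x'=\mathbf x-x_i\mathbf e_i$. By (1),

$$f(\mathbf x')\le f(\mathbf x)+\tfrac12x_i^2,\qquad|\partial_jf(\mathbf x')|\ge\rho_{ij}|x_i|.$$

The point $\mathbf x''=\mathbf x'-\partial_jf(\mathbf x')\mathbf e_j$ then satisfies

$$f(\mathbf x'')\le f(\mathbf x')-\tfrac12(\partial_jf(\mathbf x'))^2\le f(\mathbf x)+\tfrac12(1-\rho_{ij}^2)x_i^2 .$$

Both points are supported in $S\setminus\{i\}$, so their penalties are at most $g(S)-m_i(S)$. Neither improves on $\mathbf x$, which gives the two claims. ■

### B. Parameterization

Given $\mathbf a\in\mathbb R^n_{\ge0}$, define

$$\mathcal C_i=\{(0,0)\}\cup\{(\sigma,u)\mid\sigma=\pm1,\ u\ge a_i\},\qquad\mathcal L(\mathbf a)=\prod_{i\in V}\mathcal C_i.$$

We make $\mathcal C_i$ a chain by ordering it first by $\sigma$ and then by $\sigma u$. For a *state* $\mathbf s=((\sigma_i,u_i))_{i\in V}$ we always write

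$$x_i=\sigma_iu_i,\qquad S=\{i\mid\sigma_i\ne0\}\supseteq\operatorname{supp}(\mathbf x).$$

The maps $\mathbf s\mapsto\mathbf x$ and $\mathbf s\mapsto\boldsymbol\sigma$ are nondecreasing in each coordinate, so they preserve joins and meets. The next lemma is a form of Topkis's theorem on partial minimization [13, Theorem 2.7.6].

*Lemma 3.2:* Let $\Phi$ be submodular on a lattice, and let $\pi$ be a map onto another lattice that preserves joins and meets. If the minima $H(\mathbf y)=\min_{\pi(\mathbf s)=\mathbf y}\Phi(\mathbf s)$ are attained, then $H$ is submodular.

*Proof:* Let $\mathbf s,\mathbf s'$ attain $H(\mathbf y),H(\mathbf y')$. Their join and meet are feasible for $H(\mathbf y\vee\mathbf y')$ and $H(\mathbf y\wedge\mathbf y')$, so the inequality for $\Phi$ implies the one for $H$. ■

In every use below, the fibers of $\pi$ are closed boxes on which $\Phi-f$ is bounded and continuous. The minima are therefore attained.

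*Lemma 3.3:* Let $\psi_+,\psi_-:[a_i,\infty)\times[a_j,\infty)\to\mathbb R$ be nonnegative, nondecreasing in each argument, and supermodular. Then the following function is submodular on $\mathcal C_i\times\mathcal C_j$:

$$e(s_i,s_j)=\begin{cases}-\psi_+(u_i,u_j),&\sigma_i\sigma_j=1,\\ \phantom{-}\psi_-(u_i,u_j),&\sigma_i\sigma_j=-1,\\ \phantom{-}0,&\sigma_i\sigma_j=0.\end{cases}\tag{4}$$

*Proof:* Add a bottom element, representing the zero state, to each half-line. Extend $\psi_\pm$ by zero whenever an argument is this element. The extensions have nonnegative mixed differences. Indeed, for a rectangle that reaches the bottom element in both, one, or neither of its coordinates, this is nonnegativity, monotonicity, or supermodularity, respectively.

A rectangle in $\mathcal C_i\times\mathcal C_j$ splits along the zero states into at most four rectangles, each within one quadrant, and their mixed differences add. In a quadrant with equal signs, the mixed difference of $e$ is that of $-\psi_+$. In a quadrant with opposite signs, exactly one axis is reversed, so it is that of $-\psi_-$. Both are nonpositive. ■

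### C. General penalties

Let $k_{ij}=2\rho_{ij}\sqrt{c_ic_j}/(1-\rho_{ij}^2)$, so that (T$'$) reads $\kappa_{ij}\le k_{ij}$. On $\mathcal L(\mathbf 0)$, define

$$\Psi(\mathbf s)=f(\mathbf x)+g(S)+\sum_{i<j:\ \sigma_i\sigma_j=-1}(k_{ij}-\rho_{ij}u_iu_j)_+ .$$

*Theorem 3.4:* Suppose (T$'$) holds for all pairs. Then $\Psi$ is submodular, $\min\Psi=\min F$, and $\Psi$ is convex in $\mathbf x$ for each fixed $\boldsymbol\sigma$.

*Proof:* Write

$$\Psi=\Big[f(\mathbf x)+\sum_{i<j}\rho_{ij}x_ix_j\Big]+\Big[g(S)+\sum_{i<j:\ \sigma_i\sigma_j=-1}k_{ij}\Big]+\sum_{i<j}e_{ij},$$

where $e_{ij}$ has the form (4) with $\psi_+(u,v)=\rho_{ij}uv$ and $\psi_-(u,v)=(\rho_{ij}uv-k_{ij})_+$. Both functions satisfy Lemma 3.3, since their partial derivatives in either argument are nonnegative and nondecreasing in the other. The first bracket is submodular by (1).

The second bracket is a function of $\boldsymbol\sigma\in\{-1,0,1\}^n$. A unit square in coordinates $i,j$ has one corner at $(0,0)$ and the opposite corner in $\{-1,1\}^2$. Let $\Delta\in[0,\kappa_{ij}]$ be the expression maximized in the definition of $\kappa_{ij}$, evaluated at the set of other active coordinates. The mixed difference is $-\Delta$ if the two signs agree, and $\Delta-k_{ij}$ if they differ. Both are nonpositive, so $\Psi$ is submodular.

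Monotonicity of $g$ gives $\Psi(\mathbf s)\ge F(\mathbf x)$. At a minimizer of $F$, Lemma 3.1 gives $\rho_{ij}|x_ix_j|\ge k_{ij}$ for distinct $i,j$ in the support. The added terms vanish there, so the minima agree.

Finally, fix $\boldsymbol\sigma$. Then $\Psi-g(S)$ is the maximum, over sets $D$ of oppositely signed pairs, of

$$f(\mathbf x)+\sum_{ij\in D}(k_{ij}+\rho_{ij}x_ix_j).$$

The Hessian $\mathbf Z'$ of this function has the same diagonal as $\mathbf Z=\nabla^2f$, and $Z_{ij}\le Z'_{ij}\le0$ off the diagonal. Hence $\mathbf v^T\mathbf Z'\mathbf v\ge|\mathbf v|^T\mathbf Z|\mathbf v|\ge0$ for all $\mathbf v$, which proves convexity. ■

## IV. The case of pairwise penalties

The function $\Psi$ only raises the objective. To reach (T), we instead lower the objective at suitable nonoptimal points. Throughout Sections IV-A and IV-B, $g$ has the form (2) and (T) holds for all pairs.

### A. A submodular surrogate

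Let $E$ be the set of unordered pairs with $\kappa_{ij}>0$. For $ij\in E$, let $r_{ij}=\kappa_{ij}/(p+q)$ be the coupling at which (3) is tight. Then $0<r_{ij}\le\rho_{ij}<1$. For both orientations of the pair, define

$$a_{ij}=\sqrt{\frac{2c_i}{1-r_{ij}^2}},\qquad t_{ij}=\sqrt{2(c_i+\kappa_{ij})}.$$

Equality in (T) at $r_{ij}$ says that

$$\kappa_{ij}=r_{ij}a_{ij}a_{ji}+\tfrac12r_{ij}^2(a_{ij}^2+a_{ji}^2).\tag{5}$$

Adding $c_i=\frac12(1-r_{ij}^2)a_{ij}^2$ to both sides completes a square and gives

$$t_{ij}=a_{ij}+r_{ij}a_{ji}.\tag{6}$$

Let $a_i$ be the largest of $\sqrt{2c_i}$ and the numbers $a_{ij}$ with $ij\in E$. On $\mathcal L(\mathbf a)$, define

$$\Phi(\mathbf s)=f(\mathbf x)+g(S)-\frac12\sum_{i\in S}\ \sum_{j\notin S:\ ij\in E}(t_{ij}-u_i)_+^2 .\tag{7}$$

*Lemma 4.1:* The function $\Phi$ is submodular on $\mathcal L(\mathbf a)$.

*Proof:* Put $z_i=|\sigma_i|$ and $d_{ij}(u)=\frac12(t_{ij}-u)_+^2$. A pair $ij\in E$ contributes

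$$\kappa_{ij}(z_i+z_j-z_iz_j)-z_i(1-z_j)d_{ij}(u_i)-z_j(1-z_i)d_{ji}(u_j)$$

to the last two terms of (7). Up to functions of a single coordinate, $\Phi$ therefore equals

$$\Big[f(\mathbf x)+\sum_{ij\in E}r_{ij}x_ix_j\Big]+\sum_{ij\in E}e_{ij},$$

where $e_{ij}$ has the form (4) with

$$\psi_\pm(u,v)=r_{ij}uv\pm\big(\kappa_{ij}-d_{ij}(u)-d_{ji}(v)\big).$$

The bracket is submodular by (1), because $r_{ij}\le\rho_{ij}$.

We check the hypotheses of Lemma 3.3 on the larger domain $u\ge a_{ij}$, $v\ge a_{ji}$. Each of $\psi_\pm$ is $r_{ij}uv$ plus a separable function, so it is supermodular. By (6),

$$\partial_u\psi_\pm=r_{ij}v\pm(t_{ij}-u)_+\ \ge\ r_{ij}a_{ji}-(t_{ij}-a_{ij})=0,$$

and likewise for $v$. At the corner $(a_{ij},a_{ji})$, identities (5) and (6) give $\psi_-=0$ and $\psi_+=2r_{ij}a_{ij}a_{ji}$. Both functions are thus nonnegative. ■

We next show that the subtracted terms do not lower the minimum.

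*Lemma 4.2:* We have $\min_{\mathcal L(\mathbf a)}\Phi=\min_{\mathbb R^n}F$.

*Proof:* Let $\mathbf x$ minimize $F$, let $S$ be its support, and let $i\in S$. Lemma 3.1 gives $|x_i|\ge\sqrt{2c_i}$. Consider $ij\in E$. If $j\in S$, the lemma and $r_{ij}\le\rho_{ij}$ give $|x_i|\ge a_{ij}$. If $j\notin S$, then $m_i(S)\ge c_i+\kappa_{ij}$, so $|x_i|\ge t_{ij}\ge a_{ij}$. Thus $\mathbf x$ defines a state in $\mathcal L(\mathbf a)$ at which the double sum in (7) vanishes. This proves $\min\Phi\le\min F$.

Conversely, take any $\mathbf s\in\mathcal L(\mathbf a)$, and put $T_i=\sqrt{2m_i(S)}$ for $i\in S$. We first claim that

$$\sum_{j\notin S:\ ij\in E}(t_{ij}-u_i)_+^2\ \le\ (T_i-u_i)_+^2 .\tag{8}$$

Let $J$ index the nonzero terms on the left, and put $\delta_j=t_{ij}-u_i>0$ for $j\in J$. We may assume $J\ne\varnothing$. By (2) and $u_i^2\ge2c_i$,

$$\begin{aligned}T_i^2&\ge2c_i+2\sum_{j\in J}\kappa_{ij}=\sum_{j\in J}t_{ij}^2-2c_i(|J|-1)\\&\ge\sum_{j\in J}(u_i+\delta_j)^2-u_i^2(|J|-1)\\&=u_i^2+2u_i\|\boldsymbol\delta\|_1+\|\boldsymbol\delta\|_2^2\ \ge\ (u_i+\|\boldsymbol\delta\|_2)^2,\end{aligned}$$

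which proves (8).

Now let $D=\{i\in S\mid u_i<T_i\}$, and define a random vector $\mathbf X$ with independent entries. For $i\notin D$, set $X_i=x_i$. For $i\in D$, set $X_i=\sigma_iT_i$ with probability $u_i/T_i$, and $X_i=0$ otherwise. Then $\mathbb E\mathbf X=\mathbf x$, and $\operatorname{Var}X_i=u_i(T_i-u_i)$ for $i\in D$.

By (1), $f-\frac12\|\cdot\|^2$ is concave in each coordinate separately. Applying Jensen's inequality one coordinate at a time gives

$$\mathbb Ef(\mathbf X)\le f(\mathbf x)+\tfrac12\sum_{i\in D}u_i(T_i-u_i).$$

Let $Z=\{i\in D\mid X_i=0\}$. Monotonicity and submodularity give

$$g(\operatorname{supp}(\mathbf X))\le g(S\setminus Z)\le g(S)-\sum_{i\in Z}m_i(S).$$

Since $m_i(S)=T_i^2/2$, taking expectations yields

$$\mathbb Eg(\operatorname{supp}(\mathbf X))\le g(S)-\tfrac12\sum_{i\in D}T_i(T_i-u_i).$$

Adding the two estimates and using (8),

$$\min F\le\mathbb EF(\mathbf X)\le f(\mathbf x)+g(S)-\tfrac12\sum_{i\in D}(T_i-u_i)^2\le\Phi(\mathbf s).\qquad■$$

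### B. Tractable evaluations

Let $H(\boldsymbol\sigma)$ be the minimum of $\Phi$ over states with signs $\boldsymbol\sigma$. By Lemmas 3.2 and 4.1, $H$ is submodular on $\{-1,0,1\}^n$. Evaluating $H$ is a nonconvex problem, but it reduces to a second submodular minimization.

*Lemma 4.3:* The value $H(\boldsymbol\sigma)$ is the minimum of a submodular set function on at most $n$ elements. Each evaluation of that function requires one minimization of $f$ over a box.

*Proof:* Fix $\boldsymbol\sigma$, and hence $S$. For $i\in S$, let $R_i$ be the largest of $a_i$ and the numbers $t_{ij}$ with $j\notin S$ and $ij\in E$. The terms subtracted for $i$ in (7) vanish when $u_i\ge R_i$.

Let $I=\{i\in S\mid R_i>a_i\}$. For $i\in I$, one of the subtracted terms equals $\frac12(R_i-u_i)^2$ throughout $[a_i,R_i]$, and the others are convex. Since $\partial_{ii}f\le1$, the function $\Phi$ is concave in $u_i$ on this interval. Moving coordinates to endpoints one at a time, we obtain a minimizer with

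$$u_i\in\{a_i\}\cup[R_i,\infty)\quad\text{for all }i\in I.$$

These restrictions define a product of subchains. Label the two pieces of the $i$th subchain by $w_i\in\{0,1\}$, in the order of $\mathcal C_i$. The map $\mathbf s\mapsto\mathbf w$ preserves joins and meets, so by Lemma 3.2 the minimum of $\Phi$ at fixed $\mathbf w$ is submodular in $\mathbf w$. At fixed $\mathbf w$, the vector $\mathbf x$ ranges over a box on which $\Phi-f$ is constant. ■

### C. Polynomial time joint optimization

*Theorem 4.4:* Let Assumptions 1 and 2 hold. Suppose that either $g$ is pairwise and (T) holds for all pairs, or (T$'$) holds for all pairs.

1) A minimizer of (P) can be found with polynomially many evaluations of $g$, arithmetic operations, square roots, and convex minimizations over boxes.

2) Suppose also that $f(\mathbf x)=\frac12\mathbf x^T\mathbf Q\mathbf x-\mathbf b^T\mathbf x$ has rational coefficients, with $L_i=Q_{ii}$ and $M_{ij}=-Q_{ij}$, and that the values of $g$ are rationals of polynomial bit length. Then an exact minimizer can be found in deterministic polynomial time in the bit model.

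*Proof:* In the pairwise case, minimize $H$, evaluating it by Lemma 4.3. By Lemma 4.2 this gives the optimal value of (P). Under (T$'$), use $\Psi$ in place of $\Phi$. By Theorem 3.4, each evaluation is then a single convex program.

To recover a minimizer, note that fixing a variable to zero preserves the hypotheses. The bounds (1) persist, the $c_i$ cannot decrease, and the $\kappa_{ij}$ cannot increase. Start with $A=V$. For each $i$ in turn, delete $i$ from $A$ if the optimal value with support in $A\setminus\{i\}$ is still $\min F$. At the end, some minimizer has support exactly $A$. Since $g$ is monotone, the minimizer of $f$ among vectors supported in $A$ solves (P). This proves the first claim.

For the second claim we must handle irrational constants. All of them can be approximated to $N$ bits in time polynomial in $N$ and the input length. Each convex program has its minimizer in a ball whose radius has polynomial bit length, and its objective has a Lipschitz constant of polynomial bit length there. After rounding the box, the ellipsoid method [15, Theorem 4.3.13] therefore gives its value to within $2^{-N}$ in polynomial time.

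Such approximate values suffice. Let $h$ be one of our discrete submodular functions, and let $\hat h$ be a deterministic rational approximation with $|\hat h-h|\le\epsilon$. The function

$$\hat h(\mathbf y)-2\epsilon\Big(\sum_iy_i\Big)^2$$

has unit mixed differences at most $4\epsilon-4\epsilon=0$. It is thus submodular, and it is within $(2n^2+1)\epsilon$ of $h$. Applying this at each of the at most two levels of submodular minimization, we obtain $\min F$ to $N$ bits in polynomial time.

Every optimal value compared in the recovery step has the form $g(S)-\frac12\mathbf b_S^T\mathbf Q_{SS}^{-1}\mathbf b_S$ in the original coordinates. These are rationals of polynomial bit length, so polynomial precision decides each comparison exactly. The last step solves a rational linear system. ■

## V. Hardness and an illustrative example

### A. Beyond the threshold

A *pair type* is a tuple $\theta=(\rho,c_1,c_2,\kappa)$ of nonnegative numbers with $\rho<1$. Let $f_\theta(\mathbf x)=\frac12\|\mathbf x\|^2-\rho x_1x_2$ on $\mathbb R^2$, and let $g_\theta$ be the corresponding penalty (2). We first show that a type violating (T) can act as a switch between $(0,0)$ and a point with opposite signs.

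*Lemma 5.1:* Suppose $\theta$ violates (T). There is a vector $\mathbf b^\circ$, depending continuously on $\theta$, such that the values

$$\nu(A)=g_\theta(A)+\min_{\operatorname{supp}(\mathbf x)\subseteq A}\big[f_\theta(\mathbf x)-\mathbf x^T\mathbf b^\circ\big]$$

satisfy $\nu(\varnothing)=\nu(\{1,2\})=0$ and $\nu(\{1\}),\nu(\{2\})>0$. The minimizer $\mathbf w$ for $A=\{1,2\}$ satisfies $w_1>0>w_2$.

*Proof:* A violation forces $\kappa>0$, and then $\kappa>\rho(p+q)$ by (3). Put $t_i=\sqrt{2(c_i+\kappa)}$, so that $t_1t_2=2p$, and take $\mathbf b^\circ=\lambda(t_1,-t_2)$. Then

$$\nu(\{i\})=\tfrac12(1-\lambda^2)t_i^2,\qquad\nu(\{1,2\})=c_1+c_2+\kappa-\lambda^2\,\frac{c_1+c_2+2\kappa-2\rho p}{1-\rho^2}.$$

The latter value is positive at $\lambda=0$. At $\lambda=1$ it equals

$$-\frac{(\kappa-\rho p-\rho q)(\kappa-\rho p+\rho q)}{\kappa(1-\rho^2)}<0.$$

Choose the unique $\lambda\in(0,1)$ at which it vanishes. The singleton values are then positive. Finally,

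$$\mathbf w=\frac{\lambda}{1-\rho^2}\,(t_1-\rho t_2,\ \rho t_1-t_2),$$

and its signs follow from $\rho t_1t_2=2\rho p<2\kappa\le\min(t_1^2,t_2^2)$. ■

Let $G$ be a $3$-regular graph with $N$ vertices and independence number $\iota(G)$. There is a constant $\delta_0>0$ such that estimating $\iota(G)$ to within $\delta_0N$ is NP-hard [16]. Give each vertex $v$ a pair of variables $\mathbf x_v=(x_{v1},x_{v2})$, and define

$$F_G(\mathbf x)=\sum_v\big[f_\theta(\mathbf x_v)-\mathbf b^T\mathbf x_v+g_\theta(\operatorname{supp}(\mathbf x_v))\big]-\epsilon\sum_{uv\in E(G)}(x_{u1}x_{v2}+x_{u2}x_{v1}).\tag{9}$$

For $0<3\epsilon<1-\rho$, this is an instance of Problem 1 with a quadratic loss and a pairwise penalty. The pairs of type $\theta$ form a matching. Every other pair has $\kappa_{ij}=0$ and so satisfies (T).

*Theorem 5.2:* Suppose $\theta_0$ violates (T). For every rational type $\theta$ sufficiently close to $\theta_0$ and every rational $\epsilon\in(0,\epsilon_0)$, where $\epsilon_0>0$ depends only on $\theta_0$, there is a fixed $\mathbf b\in\mathbb Q^2$ for which computing $\min F_G$ from $G$ is NP-hard.

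*Proof:* Work in a compact neighborhood of $\theta_0$ consisting of violating types. By continuity, all implicit constants below can be taken to depend only on this neighborhood. With the notation of Lemma 5.1, put

$$\omega=-w_1w_2>0,\qquad\mathbf d=\omega\,\mathbf w/\|\mathbf w\|^2 .$$

The numbers $\omega$, $\nu(\{1\})$ and $\nu(\{2\})$ are bounded away from zero on the neighborhood. Fix a rational $\mathbf b$ with $\|\mathbf b-\mathbf b^\circ-\epsilon\mathbf d\|\le\epsilon^2$.

For a pattern $\mathbf A=(A_v)_v$ of subsets of $\{1,2\}$, let $W(\mathbf A)$ be $\sum_vg_\theta(A_v)$ plus the minimum of the quadratic part of (9) subject to $\operatorname{supp}(\mathbf x_v)\subseteq A_v$. Monotonicity gives $\min F_G=\min_{\mathbf A}W(\mathbf A)$.

Let $\mathbf z_v$ be the minimizer defining $\nu(A_v)$. At $\mathbf z=(\mathbf z_v)_v$, each entry of the gradient of the restricted quadratic is $O(\epsilon)$. Its Hessian has least eigenvalue at least $1-\rho-3\epsilon$. Its value at $\mathbf z$ therefore exceeds its minimum by $O(\epsilon^2N)$. Uniformly in $\mathbf A$, we get $W(\mathbf A)=W_1(\mathbf A)+O(\epsilon^2N)$, where

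$$W_1(\mathbf A)=\sum_v\big[\nu(A_v)-\epsilon\,\mathbf d^T\mathbf z_v\big]-\epsilon\sum_{uv\in E(G)}(z_{u1}z_{v2}+z_{u2}z_{v1}).$$

Replacing a singleton $A_v$ by $\varnothing$ lowers $W_1$ by $\nu(A_v)-O(\epsilon)$, which is positive for small $\epsilon$. A minimizer of $W_1$ thus has no singletons. For a pattern without singletons, let $I=\{v\mid A_v=\{1,2\}\}$, and let $e(I)$ count the edges inside $I$. Then

$$W_1(\mathbf A)=-\epsilon\omega\,\big(|I|-2e(I)\big).$$

Deleting an endpoint of an edge inside $I$ increases $|I|-2e(I)$, so the maximum of this expression is $\iota(G)$. Hence

$$\Big|\iota(G)+\frac{\min F_G}{\epsilon\omega}\Big|=O(\epsilon N).$$

For a sufficiently small constant $\epsilon_0$, the error is less than $\delta_0N$. ■

Consequently, unless P $=$ NP, no rational pair type can be added to those allowed by (T) in Theorem 4.4. The constant in (T$'$) is optimal as well. Given a rational $\delta>0$, take $c_1=c_2=1$, a rational $\rho$ with $0<\rho<\min(1,\delta/2)$, and $\kappa=(2+\delta)\rho/(1-\rho^2)$. This type satisfies (T$'$) with $2+\delta$ in place of $2$, but it violates (T).

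### B. Signal denoising on graphs

For a graph $\Gamma$, data $\mathbf y$, and $S=\operatorname{supp}(\mathbf x)$, consider

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\ \ \tfrac12\|\mathbf x-\mathbf y\|^2+\mu\sum_{ij\in E(\Gamma)}(x_i-x_j)^2+\alpha|S|+\beta\,\#\{\text{edges meeting }S\}.\tag{DN}$$

On a regular graph, the penalty is a weighted sum of the size and the perimeter of $S$. On a path with $\alpha=0$, it is the denoising penalty of [1], up to terms at the two endpoints. The instances (9) use couplings of two different strengths, but a transition also occurs in this uniform model.

*Corollary 5.3:* Fix rationals $\mu>0$ and $\alpha,\beta\ge0$. Let $\rho=2\mu/(1+8\mu)$, and let $\xi\in(0,\frac13)$ be the smaller root of $6\mu\xi^2-(1+8\mu)\xi+2\mu=0$.

1) If $(1-\rho)\beta\le2\rho\alpha$, then (DN) is solvable in polynomial time for all rational data on graphs of maximum degree four, including square grids.

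2) If $(1-\xi)\beta>2\xi\alpha$, then (DN) is NP-hard on $4$-regular graphs.

*Proof:* We have $c_i=\alpha$, with $\kappa_{ij}=\beta$ on edges and $\kappa_{ij}=0$ elsewhere. On an edge, (T) reduces to $(1-\rho_{ij})\beta\le2\rho_{ij}\alpha$, and $\rho_{ij}\ge\rho$. Theorem 4.4 gives the first claim.

For the second, we simulate (9). For each vertex $v$ of a $3$-regular graph $G$, create adjacent *terminals* $v1$ and $v2$. For each edge $uv$, connect $u1$ to $v2$, and $v1$ to $u2$, by separate *links*. A link consists of two complete ternary trees with levels $1,\dots,\ell$, where $\ell\ge2$. Their leaf sets are joined by disjoint copies of $K_{3,3}$, and each root is attached to one of the two terminals. The resulting graph $\Gamma$ is $4$-regular. The Hessian of the loss is $\mathbf Q=(1+8\mu)\mathbf I-2\mu\operatorname{Adj}(\Gamma)\succeq\mathbf I$.

Let $R$ be the set of nonterminal vertices. We compute the Schur complement that eliminates $R$. On one link, let $h$ equal $1$ at the first terminal and $0$ at the second, and satisfy

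$$(1+8\mu)h_k=2\mu\sum_{l\sim k}h_l\tag{10}$$

at every interior vertex. By the maximum principle and connectedness, $0<h\le1$ in the interior. Let $h'$ and $h''$ be its values at the first and second roots. The link contributes $-2\mu h'$ to the diagonal entry of each of its terminals, and $-2\mu h''$ to the entry between them.

On the first tree, the function $\xi^{\text{level}}$ also satisfies (10) at levels $1,\dots,\ell-1$, with the terminal at level $0$. Its difference from $h$ vanishes at the terminal and is at most $1$ in absolute value. By (10), the largest absolute difference up to level $k$ is at most $\eta=8\mu/(1+8\mu)$ times the largest up to level $k+1$. Hence $|h'-\xi|\le\eta^{\ell-1}$. The same argument on the second tree gives $0<h''\le\eta^{\ell-1}$.

The Schur complement thus has constant diagonal $D=1+8\mu-6\mu h'$, which tends to $2\mu/\xi$ as $\ell\to\infty$. Divided by $D$, it is the Hessian in (9) for

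$$\theta=(2\mu,\alpha,\alpha,\beta)/D,\qquad\epsilon=2\mu h''/D .$$

These parameters are rational and $\epsilon\to0$. The type $\theta$ converges to one with coupling $\xi$, which violates (T) by hypothesis. Fix $\ell$ large enough for Theorem 5.2, and let $\mathbf b$ be the vector it supplies.

It remains to force $R$ into the support. Let $\tilde{\mathbf b}$ equal $D\mathbf b$ on each terminal pair and zero on $R$, and set $\mathbf y=K\mathbf Q\mathbf 1_R+\tilde{\mathbf b}$. In the variable $\mathbf z=\mathbf x-K\mathbf 1_R$, the loss is $\frac12\mathbf z^T\mathbf Q\mathbf z-\tilde{\mathbf b}^T\mathbf z$ plus a constant. Comparison with $\mathbf z=\mathbf 0$ shows that every minimizer satisfies

$$\|\mathbf z\|\le2\|\tilde{\mathbf b}\|+\sqrt{2g(V)},$$

where $g$ is the penalty in (DN). For an integer $K$ above this bound, every minimizer is nonzero throughout $R$. The minimum is then unchanged if we charge $g(S\cup R)$ in place of $g(S)$. Eliminating $\mathbf z_R$ shows that it equals $D\min F_G$ plus a known constant. ■

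### C. Discussion

The ratio of the two thresholds on $\beta/\alpha$ in Corollary 5.3 is $(1+6\mu)/(1+6\mu(1-\xi))$. It is always below $3/2$, and it is $1+O(\mu^2)$ as $\mu\to0$. At the value $\mu=0.8$ used in [1], denoising on graphs of maximum degree four is polynomial for $\beta/\alpha\le0.55$ and NP-hard for $\beta/\alpha\ge0.71$. With $\alpha=0$, it is NP-hard for all rational $\mu,\beta>0$. On the nonnegative orthant, all of these problems are polynomial by [1].

The sharpness of (T) is a worst-case statement about pair types. A particular instance that violates it may still be easy because of its graph or its data. The algorithm for (T) also nests two submodular minimizations, and we make no claim about its practical speed.

## VI. Conclusion

With variables of both signs, submodularity of the loss and the penalty no longer guarantees tractability, and their relative strength matters. For pairwise penalties, inequality (T) is the exact boundary. Up to and including it, the problem has a submodular surrogate with the same minimum. Beyond it, any single pair type can encode maximum independent set.

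Two gaps remain. For penalties that are not pairwise, we have not determined the complexity between (T$'$) and (T). For uniform denoising, we have not determined it between the two bounds of Corollary 5.3.
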